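# Sign rigidity theory: when distances and orientation signs determine a formation shape in 2-D and 3-D

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the graphs whose generic formations in $\mathbb R^d$, $d=2,3$, are all determined, up to a translation and a rotation, by the edge lengths and the orientation signs of triangles or tetrahedra. We call such graphs *sign-rigid*. A graph is sign-rigid if and only if it can be completed by two rules: add a globally linked pair, and add the last missing edge of a $K_{d+2}$. An equivalent condition is a decomposition into globally rigid pieces, whose vertex sets, the *atoms*, are unique. For a sign-rigid graph, a set of signs removes every ambiguity exactly when it contains one sign inside each atom. The condition can be tested in polynomial time, deterministically in 2-D and with randomization in 3-D. In every dimension $d\ge2$, a $(d+1)$-connected graph is sign-rigid only if it is already globally rigid. As an application, we determine when the distance-sign gradient controller, with signed constraints on cliques, has no zero-error equilibrium of the wrong shape for any generic target.

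## I. Introduction

Graph rigidity theory tells us which constraints specify the shape of a multi-agent formation. A rigid graph determines a generic shape locally [2], [3], and a globally rigid graph determines it up to congruence [4]–[7]. A graph that is rigid but not globally rigid admits several shapes with the same distances. The flip and flex ambiguities are the familiar examples [8].

The standard remedy is to prescribe orientations as well. Signed areas and volumes are used for this purpose in [9]–[12], and chirality constraints play the same role in molecular conformation [13]. Kwon, Sun, Anderson and Ahn [1] developed a local rigidity theory for signed constraints on general graphs. They obtained global uniqueness for the *signed Henneberg construction*, which attaches one triangle or tetrahedron at a time. This leaves open which other graphs can be made unambiguous by signs, and which signs are needed.

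Several works are close to this question. In geometric constraint solving, one orientation per construction step selects a solution of a planar tree-decomposable system [14]. Garamvölgyi and Jordán [15] studied the rigid graphs whose only ambiguities are partial reflections, and Jordán and Tanigawa [16] characterized globally linked pairs in the plane. Dubin and Peled [17] decomposed minimally $K_{d+2}$-weakly saturated graphs into atoms of $d+1$ vertices by allocating the missing edges of a separator to its two sides. They also proved that a minimally rigid graph in the plane is weakly saturated exactly when all of its general position realizations are infinitesimally rigid. We take the notions of allocation and atom from their work. To our knowledge, no necessary and sufficient condition for uniqueness under distances and signs was known for general graphs in either dimension.

In this paper we give such a condition for all graphs in $\mathbb R^2$ and $\mathbb R^3$. The main results, all for generic formations, are as follows.

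1. On a $(d+1)$-connected graph, even the signs of all simplices give uniqueness for every generic formation only if the graph is globally rigid (Theorem III.1). This holds for every $d\ge2$.
2. For $d=2,3$, sign rigidity is equivalent to completability by two rules, and to a decomposition into globally rigid pieces (Theorem V.1).
3. For $d=2,3$, the sufficient sets of signs of a sign-rigid graph are exactly those that meet every atom (Theorem V.2). A smallest one can be found in polynomial time, with randomization for $d=3$ (Corollary V.2).

Throughout, a sign is one bit. On a clique, this bit together with the distances is equivalent to the signed constraint of [1]. Prescribed numerical values of areas or volumes on other vertex sets are a different kind of constraint and are not treated here.

Section II gives the preliminaries. Sections III and IV treat highly connected graphs and separators, respectively, and Section V proves the characterization. Sections VI and VII present the control application and examples, and Section VIII concludes.

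## II. Preliminaries and motivation

### A. Formation graph and notations

Let $G=(V,E)$ be a graph with $n\ge d+1$ vertices and let $p\in(\mathbb R^d)^V$. We assume $d\in\{2,3\}$, except in Sections II and III and the Appendix, which are valid for all $d\ge 2$.

Write $\ell_{ij}(p)=\|p_i-p_j\|^2$ and $\ell_G=(\ell_{ij})_{ij\in E}$. A realization $q$ is *equivalent* to $p$ if $\ell_G(q)=\ell_G(p)$. It has the *same shape* as $p$ if it is obtained from $p$ by a rotation and a translation. We call $p$ *generic* if its coordinates are algebraically independent over $\mathbb Q$.

A *simplex* is any set of $d+1$ vertices, adjacent or not. Its *sign* is the sign of the determinant of the vectors $(p_i,1)$, taken in a fixed order. A realization is in *general position* if no sign is zero.

**Definition II.1.** A set $\Sigma$ of simplices is *sufficient* for $G$ if, for every generic $p$, every equivalent $q$ with the same signs on $\Sigma$ has the same shape as $p$. The graph $G$ is *sign-rigid* if the set of all simplices is sufficient.

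The ambiguous realizations $p$ form a semialgebraic set defined over $\mathbb Q$. Thus, if $\Sigma$ is not sufficient, a nonempty open set of targets is ambiguous.

The rigidity matrix $R_G(p)$ is half the Jacobian of $\ell_G$, and $r(G)$ denotes its generic rank. Its kernel consists of the infinitesimal *motions*. The trivial motions form a space of dimension $D=d(d+1)/2$. The graph is *rigid* if $r(G)=dn-D$, and *minimally rigid* if also $|E|=r(G)$.

A vertex pair $f$ is *linked* in $G$ if $r(G+f)=r(G)$. An edge $e$ is a *bridge* if $r(G-e)<r(G)$. A pair $f$ is *globally linked* if $\ell_f(q)=\ell_f(p)$ whenever $p$ is generic and $q$ is equivalent to $p$. Globally linked pairs are linked, and $G$ is *globally rigid* if all pairs are globally linked.

A *stress* of $(G,p)$ is a vector $\omega\in\mathbb R^E$ with $R_G(p)^\top\omega=0$. Its *stress matrix* $\Omega$ is the Laplacian with weights $\omega$. The kernel of $\Omega$ contains $\mathbf 1$ and the $d$ coordinate vectors of $p$. For generic $p$, the bridges are the edges on which all stresses vanish.

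### B. Known results

**Theorem II.1.** *The following statements hold.*

(a) [5] *If $p$ is generic and $q$ is equivalent to $p$, every stress of $(G,p)$ is a stress of $(G,q)$.*

(b) [5] *If $p$ is generic and $G$ has minimum degree at least $d$, no nonzero symmetric matrix $Q$ satisfies $(p_i-p_j)^\top Q(p_i-p_j)=0$ for all $ij\in E$.*

(c) [4] *A globally rigid graph with $n\ge d+2$ is $(d+1)$-connected and has no bridge.*

(d) [18], [19], see also [20, Thm. 3.13] *A $(d+1)$-connected graph has a general position realization $p^0$ with a positive semidefinite stress matrix of rank $n-d-1$, such that every equivalent realization is congruent to $p^0$.*

(e) [20, Thm. 2.10] *A globally rigid graph with $n\ge d+2$ has a generic realization with a positive semidefinite stress matrix of rank $n-d-1$.*

We also use basic dimension theory for semialgebraic sets [21].

### C. An ambiguity that signs cannot detect

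Consider the triangular prism in $\mathbb R^2$. Let $a_1=(1,0)$, $a_2=(0,1)$ and $a_3=(-1,-1)$ be the inner triangle, let $b_i=3a_i$ be the outer triangle, and join $a_i$ to $b_i$. Rotate the inner triangle about the origin by $\theta$ or by $-\theta$. The two formations have the same edge lengths, and for small $\theta\ne0$ they have the same twenty signs. However, $\|a_1-b_2\|^2=10\mp6\sin\theta$, so their shapes differ.

### D. Idea of the proof

We must produce such an ambiguity, at a generic formation, in every graph that fails our condition. For $(d+1)$-connected graphs we find it near the realization $p^0$ of Theorem II.1(d). For other graphs we carry it across a separator. The difficulty is that the far side of the separator imposes nonlinear relations on the distances within it. We therefore work with nearly flat formations, for which these relations can be rescaled and made almost linear.

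## III. Sign rigidity of $(d+1)$-connected formations

### A. Nearly flat formations

Write $p=(x,h)$, with $x_i\in\mathbb R^{d-1}$ and heights $h_i\in\mathbb R$. A *state* is a pair $y=(w,k)$ with $w_i\in\mathbb R^{d-1}$ and $k_i\in\mathbb R$. Its *strain* on a vertex pair is

$$
\varepsilon_{ij}(y)=2(x_i-x_j)^\top(w_i-w_j)+(k_i-k_j)^2-(h_i-h_j)^2. \tag{1}
$$

This is a discrete form of the Föppl–von Kármán strain of a shallow shell. The *base state* $y_0=(0,h)$ has zero strain. The Jacobian of $(\varepsilon_{ij})_{ij\in E}$ at $y$ is $2R_G(x,k)$.

**Definition III.1.** A *partner* of $(G,p)$ is a state with zero strain on $E$ such that $(x,k)$ is in general position. Its *flip set* consists of the simplices whose signs differ in $(x,h)$ and $(x,k)$. A partner is *hidden* if its flip set is empty and its strain is nonzero on some pair. The graph $G$ is *transparent* if no generic $(G,p)$ has a hidden partner.

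Adding edges to a transparent graph keeps it transparent. The next lemma is a version of the classical averaging principle [22], [23].

**Lemma III.1.** *Let $y$ be a partner of a generic $(G,p)$. There are a generic $p'$, an equivalent $q'$ and $\delta>0$ such that the signs of $p'$ and $q'$ differ exactly on the flip set of $y$, and $\ell_{ij}(q')-\ell_{ij}(p')=\delta^2\varepsilon_{ij}(y)$ for all pairs. In particular, sign-rigid graphs are transparent.*

*Proof.* Take $p'=(x-\delta^2w/2,\ \delta h)$ and $q'=(x+\delta^2w/2,\ \delta k)$. The identity follows from (1), and the claim on signs holds for small $\delta>0$.

Let $P$ be a nonzero rational polynomial, and let $P_j$ be its part of lowest degree $j$ in the heights. Then $P(p')=\delta^jP_j(x,h)+O(\delta^{j+1})$ is a nonzero polynomial in $\delta$. Hence $p'$ is generic for all but countably many $\delta$. ∎

**Lemma III.2.** *If $y=(w,k)$ is a partner of a generic $(G,p)$, then $\operatorname{rank}R_G(x,k)=r(G)$. Near $y$, the partners form an analytic manifold with tangent space $\ker R_G(x,k)$. In particular, transparent graphs are rigid.*

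*Proof.* Let $F(w,k)$ be the vector of the expressions (1), for $ij\in E$, without their last terms. This is a polynomial map over $\mathbb Q(x)$ of maximal rank $r(G)$. Choose $w^0$ so that $(x,h,w^0)$ has algebraically independent coordinates. Then $F(w^0+w,k)=F(w^0,h)$ has transcendence degree $r(G)$ over $\mathbb Q(x)$.

By the semialgebraic Sard theorem, the points of smaller rank have an image of dimension less than $r(G)$, defined over $\mathbb Q(x)$. Thus $(w^0+w,k)$ is not such a point. The second claim is the constant rank theorem. Applied at $y_0$, it turns any nontrivial motion into a hidden partner. ∎

### B. Reduction to global rigidity

The use of Theorem II.1(d) below is in the spirit of [20] and [17, Lemma 3.1].

**Theorem III.1.** *Let $d\ge2$ and let $G$ be $(d+1)$-connected. Then $G$ is globally rigid if and only if it is sign-rigid, and if and only if it is transparent.*

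*Proof.* Global rigidity implies sign rigidity, which implies transparency. By Lemma III.2, it remains to find a hidden partner when $G$ is rigid but not globally rigid.

For generic $p$, let $K(p)\subseteq\mathbb R^V$ be the common kernel of all stress matrices. Its dimension does not depend on $p$. If it were $d+1$, every equivalent realization would be an affine image of $p$ by Theorem II.1(a), and congruent to $p$ by (b). Hence $\dim K(p)\ge d+2$.

Let $\mathcal X=K(p)^d$ be the space of realizations whose coordinate vectors lie in $K(p)$. Put $L=R_G(p)\mathcal X$ and $N=\dim L$. By Lemma IX.1 in the Appendix, $\ell_G$ maps $\mathcal X$ into $L$. This map is a submersion at $p$, and $\dim\mathcal X=N+D$ because $G$ is rigid.

*Step 1: the image has a boundary near $\ell_G(p^0)$.* Take $p^0$, $\omega^0$ and $\Omega^0$ from Theorem II.1(d), and let $\mu$ be the smallest positive eigenvalue of $\Omega^0$. The map $\ell_G$ is proper modulo translations. So there is $\rho>0$ such that every $q$ with $\|\ell_G(q)-\ell_G(p^0)\|<\rho$ is in general position. Put $s=\rho/(4|E|)$, and choose the generic $p$ so close to $p^0$ that

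$$
\|\ell_G(p)-\ell_G(p^0)\|<\rho/2,\qquad \omega^{0\top}\ell_G(p)<s\mu .
$$

Let $\mathcal U$ be the intersection of $L$ with the open $\rho$-ball about $\ell_G(p^0)$.

There is a unit vector $a\in K(p)$ orthogonal to $\ker\Omega^0$. The vector $\lambda=((a_i-a_j)^2)_{ij\in E}$ lies in $\ell_G(\mathcal X)\subseteq L$, and it satisfies $\|\lambda\|\le2|E|$ and $\omega^{0\top}\lambda\ge\mu$. Thus $\ell_G(p)-s\lambda$ lies in $\mathcal U$ and has negative inner product with $\omega^0$. Since $\omega^{0\top}\ell_G(q)\ge0$ for all $q$, this point is outside $\ell_G(\mathcal X)$.

Let $Z$ be the set of critical values of $\ell_G:\mathcal X\to L$. It is closed and semialgebraic, of dimension less than $N$. Within $\mathcal U\setminus Z$, the image $\ell_G(\mathcal X)$ is open, closed, nonempty and not the whole set. Hence $Z$ disconnects the convex set $\mathcal U$, and $\dim(Z\cap\mathcal U)=N-1$.

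*Step 2: a fold.* Let $C\subset\mathcal X$ be the set of critical points over $\mathcal U$. It is invariant under isometries, and its points are in general position. The subset where $C$ is not a smooth hypersurface is also invariant and has dimension at most $N+D-2$. Since $\ell_G$ is constant on the $D$-dimensional orbits, the image of that subset has dimension at most $N-2$. So $C$ contains a relatively open smooth hypersurface $\Gamma$ on which $\ell_G|_\Gamma$ has rank $N-1$.

For $m\in\Gamma$, the kernel of $R_G(m)$ in $\mathcal X$ has dimension $D+1$. Its kernel in $T_m\Gamma$ has dimension $D$ and consists of the trivial motions. Locally, we can therefore choose a smooth field $u(m)\in\mathcal X$ of nontrivial motions transversal to $\Gamma$.

Each of the $d$ coordinate components of $u$ lies in $\mathcal X$, and at a given point one of them is transversal to $\Gamma$. After permuting coordinates, it is the last one. Write $m=(x,\bar h)$ and $u(m)=(v,b)$. Then $(m,t)\mapsto(x,\bar h-tb)$ is a local diffeomorphism from $\Gamma\times\mathbb R$ to $\mathcal X$.

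Generic realizations are dense in $\mathcal X$, since no nonzero rational polynomial vanishes at $p\in\mathcal X$. Choose $m$ and a small $t\ne0$ such that $(x,\bar h-tb)$ is generic. For this realization, the state $(2tv,\ \bar h+tb)$ has strains $4t(m_i-m_j)^\top(u_i-u_j)$ and an empty flip set. It is a hidden partner. ∎

## IV. Sign rigidity across a separator in $\mathbb R^2$ and $\mathbb R^3$

A *separation* of $G$ is a cover $V=V_1\cup V_2$ such that $S=V_1\cap V_2$ has $d$ vertices, $V_1\neq S\neq V_2$, and every edge lies in $V_1$ or $V_2$. A separation exists exactly when $n\ge d+2$ and $G$ is not $(d+1)$-connected. Write $G_i=G[V_i]$, and let $M$ be the set of nonadjacent pairs in $S$. Note that $|M|\le3$.

### A. Crossing stresses and allocations

Let $\omega$ be a stress of a generic $(G,p)$. The edges with an end in $V_1\setminus S$ exert an equilibrium load on $S$, which is resolved by unique weights $\tau_{ab}$ on the pairs in $S$. These edges and pairs together define a stress matrix $\Omega_1$ supported on $V_1$. We say that $\omega$ *crosses* at $g\in M$ if $\tau_g\ne0$. The existence of such a stress is a rank condition, so it does not depend on the generic $p$. For $d=2$, the following lemma goes back to [24].

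**Lemma IV.1.** *If a stress crosses at $g$, then $g$ is globally linked in $G-Y$ for every set $Y$ of bridges.*

*Proof.* Stresses vanish on $Y$, so we may delete $Y$. We first show that $\ker\Omega\subseteq\ker\Omega_1$. If $\Omega a=0$, then $\Omega_1a$ is supported on $S$ and is orthogonal to $\mathbf 1$ and to the coordinate vectors of $p$. Since $p|_S$ is affinely independent, $\Omega_1a=0$.

Let $q$ be equivalent to $p$. Put $\Delta_{ij}=\ell_{ij}(q)-\ell_{ij}(p)$ and $\gamma_i=\|q_i\|^2-\|p_i\|^2$. If a Laplacian $\Theta$ with weights $\theta$ annihilates the coordinate vectors of both $p$ and $q$, then expanding the squares gives

$$
\sum_j\theta_{ij}\Delta_{ij}=-(\Theta\gamma)_i . \tag{2}
$$

By Theorem II.1(a), this applies to $\Omega$ and gives $\Omega\gamma=0$. Hence $\Omega_1$ annihilates $\gamma$ and the coordinate vectors of $q$. Now (2) for $\Omega_1$ gives $\sum_{b\in S\setminus\{a\}}\tau_{ab}\Delta_{ab}=0$ for each $a\in S$. Since $|S|\le3$, every product $\tau_{ab}\Delta_{ab}$ is zero. ∎

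A separation is *clean* if no stress crosses at any pair of $M$. We *clean* a separation by repeatedly adding to $G$ a pair at which a stress crosses. For any set $Y$ of bridges, the added pairs are globally linked in $G-Y$, and the edges of $Y$ remain bridges.

An *allocation* is a partition $M=E_1\cup E_2$ such that each $\bar G_i=G_i+E_i$ is rigid and has all edges of $E_i$ as bridges. We call $\bar G_1$ and $\bar G_2$ the *parts*. For any realization $q$ of $G_i$, define

$$
A_i(q)=\Big\{\big((q_a-q_b)^\top(u_a-u_b)\big)_{ab\in M}\ :\ u\in\ker R_{G_i}(q)\Big\}\subseteq\mathbb R^M,
$$

and write $A_i=A_i(p)$ for the generic $p$. For an allocation, $A_i$ is the graph of a linear map from $\mathbb R^{E_i}$ to $\mathbb R^{E_{3-i}}$.

**Lemma IV.2.** *A clean separation of a rigid graph has an allocation. For any allocation, a bridge of $G$ that lies in $G_i$ is a bridge of $\bar G_i$, and the parts are minimally rigid if $G$ is.*

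*Proof.* The space $A_i^\perp$ consists of the restrictions to $M$ of the stresses of $G_i+M$. A nonzero vector in $A_1^\perp\cap A_2^\perp$ would give a crossing stress by subtraction. Hence $A_1+A_2=\mathbb R^M$.

Motions of $G_1$ and $G_2$ with the same vector in $\mathbb R^M$ differ on $S$ by a trivial motion. They can therefore be joined into a motion of $G$, so both are trivial. Thus $A_1\oplus A_2=\mathbb R^M$, and each $G_i+M$ is rigid. By Laplace expansion, there is a partition such that each $A_i$ projects isomorphically onto $\mathbb R^{E_i}$. This is an allocation.

Every stress of $\bar G_i$ vanishes on $E_i$ and is thus a stress of $G$. This proves the other claims. ∎

### B. Carrying a partner across a separator

Replace $k_i$ by $k_i+\alpha^\top x_i+\beta$ and $w_i$ by $w_i-(k_i+\alpha^\top x_i/2)\alpha$. This changes no strain and no sign. The same is true for a shear of $h$, with the opposite correction to $w$. At a separation we may therefore assume that $h=k=0$ on $S$. Then *generic* means that the remaining coordinates are algebraically independent.

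The next lemma expresses the projective invariance of infinitesimal rigidity [23] in the model (1).

**Lemma IV.3 (Twist).** *Let $p$ be generic and let $c_a$, $a\in S$, be nonzero rationals. There are nonzero numbers $c_i$, $i\in V_2\setminus S$, and a generic $p^c$ that agrees with $p$ on $V_1$, with the following property. There is an analytic isomorphism from the states of $p|_{V_2}$ to those of $p^c|_{V_2}$ that preserves the base state and multiplies each $\varepsilon_{ij}$ by $c_ic_j$. If all $c_a$ equal $\Lambda$, it acts on $V_2$ by $(x,h,w,k)\mapsto(x,\Lambda h,\Lambda^2w,\Lambda k)$.*

*Proof.* Put $\hat x_i=(x_i,1)$. Let $\hat w_i\in\mathbb R^d$ have first coordinates $2w_i$, with its last coordinate determined by $\hat x_i^\top\hat w_i=h_i^2-k_i^2$. Then

$$
-\varepsilon_{ij}=2k_ik_j-2h_ih_j+\hat x_i^\top\hat w_j+\hat x_j^\top\hat w_i .
$$

Define a linear map $T$ by $T\hat x_a=\hat x_a/c_a$ for $a\in S$. For $i\in V_2$, let $1/c_i$ be the last coordinate of $T\hat x_i$, which is nonzero by genericity. The substitution

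$$
(\hat x_i,h_i,\hat w_i,k_i)\mapsto c_i\,(T\hat x_i,\ h_i,\ T^{-\top}\hat w_i,\ k_i)
$$

has the stated effect. It is birational over $\mathbb Q(x|_S)$ on each point of $V_2\setminus S$, so $p^c$ is generic. ∎

The restriction $d\le3$ enters again here. Any nonzero real factors $t_{ab}$ on the pairs of $S$ can be approximated, up to a common sign, by products $c_ac_b$. Positive factors can be approximated without a sign change, even if one factor is required to be exactly $1$. For $t\in(\mathbb R\setminus\{0\})^M$, let $tA_2$ denote the image of $A_2$ under coordinatewise multiplication by $t$.

**Lemma IV.4.** *Let $p$ be generic and let $B$ be a limit of subspaces $tA_2$. Suppose that $y=(w,k)$ is a partner of $(G_1,p|_{V_1})$ whose strain vector on $M$ lies in $B$, and that $A_1(x,k)+B=\mathbb R^M$. Then some generic realization of $G$ has a partner with the same flip set as $y$, whose strains within $V_1$ are arbitrarily close to those of $y$.*

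*Proof.* Let $\sigma_1$ send a partner of $G_1$ near $y$ to its strain vector on $M$. By Lemma III.2, $\sigma_1$ is transversal to $B$ at $y$. Transversal intersections persist under small perturbations. After a twist and a small change of $y$, we may therefore assume that $B=A_2$.

By Lemma III.2, there is a smooth family $y_2(\eta)$ of partners of $G_2$, indexed by small $\eta\in A_2$, such that $y_2(0)$ is the base state and the strain vector on $M$ is $\sigma_2(\eta)=\eta+O(\|\eta\|^2)$. Twist again, with all $c_a$ equal to a large integer $\Lambda$. The image of $y_2(\eta/\Lambda^2)$ has strain vector $\Lambda^2\sigma_2(\eta/\Lambda^2)$, which tends to $\eta$ in $C^1$ on bounded sets.

The map $(y',\eta)\mapsto\sigma_1(y')-\eta$ is a submersion at its zero $(y,\sigma_1(y))$. For large $\Lambda$, there is thus a nearby solution of

$$
\sigma_1(y')=\Lambda^2\sigma_2(\eta/\Lambda^2).
$$

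The two states now have equal strains on all pairs of $S$. Their $w$-components differ on $S$ by a trivial motion of $x$ in $\mathbb R^{d-1}$. After adding this motion on $V_2$, they join into a state with zero strain on $E$.

Simplices inside $V_1$ are flipped exactly as for $y$. For any other simplex, the determinant is linear in the heights. For both the realization and the state it equals $\Lambda\kappa+O(1)$, with the same $\kappa$, and $\kappa\neq0$ by genericity. Such a simplex is not flipped. ∎

**Corollary IV.1.** *For any allocation, a partner of a generic realization of a part yields a partner of a generic realization of $G$ with the same flip set. If $G$ is transparent, so are both parts.*

*Proof.* By symmetry, consider $\bar G_1$. Letting $t\to0$ on $E_1$ shows that $B=\mathbb R^{E_2}$ is a limit of subspaces $tA_2$. A partner of $\bar G_1$ has its strain vector in $B$. By Lemma III.2, the rows of $E_1$ are independent modulo the rows of $G_1$ at $(x,k)$. Hence $A_1(x,k)$ projects onto $\mathbb R^{E_1}$, and Lemma IV.4 applies. A nonzero strain stays nonzero. ∎

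### C. Dependence between distances

Let $G$ be rigid, let $p$ be generic, and let $Y$ be a set of bridges. On the manifold of partners of $G-Y$ near $y_0$, the strains $z=(\varepsilon_e)_{e\in Y}$ form a submersion. By rigidity, the differential of every other strain is a combination of the $dz_e$. Hence

$$
\varepsilon_f=\Phi_f(z),\qquad \Phi_f(0)=0,
$$

for an analytic *response function* $\Phi_f$. If $f$ is linked in $G-e$, then $\Phi_f$ does not depend on $z_e$. Otherwise $\partial\Phi_f/\partial z_e(0)\ne0$.

For $Y=\{e\}$ and a nonedge $f$, denote the response by $\varphi$. Let $\omega$ be any stress of $(G+f,p)$. Summing (1) with the weights $\omega$ gives $\omega_ez+\omega_f\varphi(z)=(k-h)^\top\Omega(k-h)$. Therefore

$$
\omega_f\,\varphi''(0)=2\,b^\top\Omega b, \tag{3}
$$

where $(v,b)$ is a motion of $G-e$ along which $\varepsilon_e$ has derivative $1$. We may take $\omega_f=1$. So $\varphi''(0)$, like $\varphi'(0)$, is a rational function of $p$ over $\mathbb Q$. Each vanishes at all generic realizations or at none.

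Now fix a separation and an allocation. The *inputs* of $\bar G_i$ are the edges of $E_i$ and the edges of $Y$ that lie in $G_i$. Its *outputs* are the pairs in $E_{3-i}$. The *dependence digraph* on $Y\cup M$ has an arc $a\to g$ whenever $a$ is an input and $g$ is an output of the same part $\bar G_i$, and $g$ is not linked in $\bar G_i-a$.

The allocation is *acyclic* if this digraph has no directed cycle. No arc enters $Y$, the arcs within $M$ join $E_1$ and $E_2$, and $|M|\le3$. So any cycle has length two and lies in $M$.

Given a nonedge $f$ of $G$ inside $V_1$ or $V_2$, choose $i$ with $f\subset V_i$ and $f\notin E_i$. We add a new node $f^*$, which stands for $f$ as one more output of $\bar G_i$.

**Lemma IV.5.** *For $e\in Y$, the pair $f$ is linked in $G-e$ if and only if there is no directed path from $e$ to $f^*$. Let $e\to g_1$ be the first arc of a shortest such path. If the response of $g_1$ to $e$ in its part has nonzero second derivative at $0$, then so does the response of $f$ to $e$ in $G$.*

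*Proof.* We may take $Y=\{e\}$. Apply a twist with positive factors $t_g$ on the pairs of $S$, keeping $t_e=1$ if $e\subset S$. Restrict a partner of $(G-e,p^c)$ near the base state to the two sides, and undo the twist on $V_2$.

Let $z$ and $\zeta_g$ be the strains of $e$ and of $g\in M$, each measured in a part of which it is an input. In terms of the response functions of the parts,

$$
\zeta_g=s_g\Phi_g(z,\zeta),\qquad g\in M, \tag{4}
$$

where $s_g=t_g$ on $E_1$ and $s_g=1/t_g$ on $E_2$. For small $(z,s)$, (4) has a unique small solution $\zeta(z,s)$, which is analytic. Put $W(z,s)=\Phi_{f^*}(z,\zeta(z,s))$.

Up to nonzero rescalings of its argument and value, $W(\cdot,s)$ is the response of $f$ to $e$ in $(G,p^c)$. The attainable vectors $s$ are dense in the positive orthant. Hence, for $j=1,2$, the derivative $\varphi^{(j)}(0)$ is generically nonzero exactly when $\partial_z^jW(0,\cdot)\not\equiv0$.

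Suppose there is no path. Then the equations (4) for the nodes that can reach $f^*$ form a closed system without $z$. Its solution is zero, so $W\equiv0$.

Otherwise, let $e\to g_1\to\cdots\to g_{l+1}=f^*$ be a shortest path. Set $s_g=\sigma$ on $g_1,\dots,g_l$ and $s_g=0$ elsewhere. For $j\ge2$, the function $\Phi_{g_j}$ depends neither on $z$ nor on $\zeta_{g_i}$ with $i<j-1$. Induction on $j$ gives $\zeta_{g_i}=O(\sigma^j)$ for $j\le i\le l$, and then

$$
W=\kappa\,\sigma^{l}\,\Phi_{g_1}(z,0)+O(\sigma^{l+1}).
$$

Here $\kappa\ne0$ is the product of the first derivatives along the arcs after the first. Since $W$ is analytic, both claims follow by differentiating in $z$. ∎

**Lemma IV.6.** *Let $G$ be transparent, let $e$ be a bridge, and let $f$ be a nonedge that is not linked in $G-e$. Then the response of $f$ to $e$ satisfies $\varphi''(0)\ne0$.*

*Proof.* We use induction on $n$. Since $G$ is rigid and not complete, $n\ge d+2$.

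Suppose first that $G+f$ is $(d+1)$-connected. By Theorem III.1 it is globally rigid, so we can take $p$ and $\Omega$ from Theorem II.1(e). Let $u$ be a nontrivial motion of $G-e$, and assume that $\varphi''(0)$ vanishes generically. By (3) and semidefiniteness, the last coordinate vector of $u$ lies in $\ker\Omega$. Permuting the coordinates of $p$ gives the same conclusion for every coordinate vector of $u$. Thus $u_i=Qp_i+u_0$ for some matrix $Q$ and vector $u_0$.

The graph $G-e$ is obtained by deleting two edges from a graph of minimum degree at least $d+1$. After deleting their common end, if there is one, it has minimum degree at least $d$. By Theorem II.1(b), $Q+Q^\top=0$. Hence $u$ is trivial, a contradiction.

Otherwise, take a separation of $G+f$ and clean it as a separation of $G$. The added pairs are linked in $G-e$, so $f$ is not among them and $\varphi$ is unchanged. Choose an allocation. The parts are smaller, and they are transparent by Corollary IV.1. By Lemma IV.5, there is a path from $e$ to $f^*$. The induction hypothesis applies to the first arc of a shortest path, and Lemma IV.5 gives the claim. ∎

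**Lemma IV.7.** *Every allocation of a transparent graph is acyclic.*

*Proof.* Suppose that $e\to f\to e$, with $e\in E_1$ and $f\in E_2$. The part $\bar G_1$ is transparent. By Lemma IV.6, the response $\varphi$ of $f$ to $e$ in $\bar G_1$ has $\varphi'(0)\ne0$ and $\varphi''(0)\ne0$. Take a partner $y=(w,k)$ of $\bar G_1-e$ near the base state, with a small strain $\varepsilon_e=z\ne0$. Put $\beta=z/\varphi(z)$. Then $\beta\varphi'(z)\ne1$, and the strain vector of $y$ on $M$ lies in

$$
B=\{\xi\in\mathbb R^M:\ \xi_e=\beta\xi_f,\ \ \xi_g=0\text{ for }g\in E_1\setminus\{e\}\}.
$$

The space $A_2$ is the graph of a matrix whose $(e,f)$ entry is nonzero, because $f\to e$. Choose $t_e/t_f$ to make this entry $\beta$. Let $t\to0$ on $E_1\setminus\{e\}$ and $t\to\infty$ on $E_2\setminus\{f\}$. Then $tA_2\to B$.

The space $A_1(x,k)$ is a graph over $\mathbb R^{E_1}$. A vector $\xi\in A_1(x,k)\cap B$ satisfies $\xi_f=\varphi'(z)\xi_e$ and $\xi_e=\beta\xi_f$, so it is zero. Since $\dim B=|E_2|$, the two spaces are complementary. Lemma IV.4 now produces a hidden partner for $G$, a contradiction. ∎

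## V. The exact extent of the signed Henneberg construction

### A. Completion and decomposition

For a graph $H$, let $\operatorname{cl}(H)$ be its closure under the following rules.

- **(R1)** Add a globally linked pair.
- **(R2)** Add $uv$ if there is a set $S$ of $d$ other vertices such that $S\cup\{u\}$ and $S\cup\{v\}$ are cliques.

Both rules remain applicable in a supergraph, so the closure is well defined and monotone. Graphs from the signed Henneberg construction are completed by (R2) alone.

**Definition V.1.** A graph $G$ is *decomposable* in either of two cases.

1. It is globally rigid. Its only *atom* is then $V$.
2. It is rigid and has a separation which, after cleaning, has an acyclic allocation with decomposable parts. The *atoms* of this decomposition are those of the two parts.

Every atom has at least $d+1$ vertices, and two atoms of one decomposition share at most $d$ vertices. By induction, the atoms $X$ satisfy

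$$
\sum_X(|X|-d)=n-d. \tag{5}
$$

**Lemma V.1.** *Let $X$ be an atom of a decomposition of $G$. There are a generic $p$ and an equivalent $q$ whose signs differ exactly on the simplices contained in $X$.*

*Proof.* For the globally rigid graph on $X$, the state $(0,-h)$ is a partner that flips every simplex. Apply Corollary IV.1 at each step from this graph up to $G$, and then apply Lemma III.1. ∎

We say that a pair $f$ is *determined by* $(H,\Sigma)$ if $\ell_f(q)=\ell_f(p)$ whenever $p$ is generic, $\ell_H(q)=\ell_H(p)$, and the signs on $\Sigma$ agree.

**Lemma V.2.** *A transparent graph $G$ is decomposable, and its atoms do not depend on the decomposition. If $\Sigma$ contains a simplex inside each atom, then:*

(a) *$\Sigma$ is sufficient, and $\operatorname{cl}(G)$ is complete;*

(b) *for every set $Y$ of bridges, each pair linked in $H=G-Y$ belongs to $\operatorname{cl}(H)$ and is determined by $(H,\Sigma)$.*

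*If $G$ is minimally rigid, only (R2) is needed in these closures.*

*Proof.* We use induction on $n$. The graph is rigid by Lemma III.2.

If $G$ has no separation, it is $K_{d+1}$ or it is $(d+1)$-connected. In the first case the claims are immediate. In the second, $G$ is globally rigid by Theorem III.1. It then has no bridges and is not minimally rigid, and the claims again follow.

Otherwise, take any separation, clean it, and take any allocation. By Corollary IV.1 and Lemma IV.7, the parts are transparent and the allocation is acyclic. Hence $G$ is decomposable.

We will use the following observation twice. Let $g$ be an output of $\bar G_i$, and let $Y_g$ be the set of inputs of $\bar G_i$ with no arc to $g$. When the rigidity row of $g$ is expressed by the rows of $\bar G_i$, the coefficient of each bridge is unique, and it is zero on $Y_g$. So $g$ is linked in $\bar G_i-Y_g$. The induction hypothesis (b) gives

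$$
g\in\operatorname{cl}(\bar G_i-Y_g),\quad\text{and } g\text{ is determined by }(\bar G_i-Y_g,\Sigma), \tag{6}
$$

provided that $\Sigma$ contains a simplex inside each atom of $\bar G_i$.

*Step 1: proof of (a) for the atoms of this decomposition.* The pairs added by cleaning are globally linked. Take $Y=\emptyset$, and go through $M$ in a topological order of the dependence digraph. Each graph $\bar G_i-Y_g$ consists of edges of the cleaned graph and earlier pairs of $M$. By (6), all pairs of $M$ lie in $\operatorname{cl}(G)$ and are determined by $(G,\Sigma)$.

By (a) for the parts, $V_1$ and $V_2$ are cliques of $\operatorname{cl}(G)$, and (R2) adds all remaining pairs. Also, if $q$ has the same lengths and $\Sigma$-signs as a generic $p$, then each $q|_{V_i}$ is the image of $p|_{V_i}$ under an orientation-preserving isometry. The two isometries agree on the $d$ affinely independent points of $p|_S$, so they coincide. This step uses only that the parts are transparent and the allocation is acyclic.

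*Step 2: uniqueness of the atoms.* Let $\mathcal A$ and $\mathcal A'$ be the atom families of two decompositions, and let $X'\in\mathcal A'$. Suppose that no member of $\mathcal A$ is contained in $X'$. Choose in each member of $\mathcal A$ a simplex not contained in $X'$. The resulting set is sufficient by Step 1, contrary to Lemma V.1.

Thus some $X\in\mathcal A$ lies in $X'$. By symmetry, some $X''\in\mathcal A'$ lies in $X$. Distinct members of $\mathcal A'$ are not nested, so $X''=X=X'$. It follows that $\mathcal A=\mathcal A'$.

*Step 3: proof of (b).* By (a), we may assume that $Y\ne\emptyset$. Let $f$ be linked in $H$ but not an edge of $H$. Then $f$ is a nonedge of $G$, and the edges of $Y$ are still bridges of the transparent graph $G+f$. By Theorems II.1(c) and III.1, $G+f$ has a separation.

Clean it as a separation of $G$. The added pairs are globally linked in $H$, so we may include them in $H$. Choose an allocation. By Step 2, $\Sigma$ contains a simplex inside each atom of its parts.

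By Lemma IV.5, no node of $Y$ can reach $f^*$. Go through the nodes that can reach $f^*$ in topological order, ending with $f^*$. For each such node $g$, the graph $\bar G_i-Y_g$ consists of edges of $H$ and earlier nodes. Hence (6) proves (b).

Finally, if $G$ is minimally rigid, cleaning adds nothing and the parts are minimally rigid. So (R1) is never used. ∎

We can now state the two main results.

**Theorem V.1.** *Let $d\in\{2,3\}$ and let $G$ be a graph with at least $d+1$ vertices. The following are equivalent:*

1. *$G$ is sign-rigid in $\mathbb R^d$;*
2. *the rules (R1) and (R2) turn $G$ into a complete graph;*
3. *$G$ is decomposable.*

*When these hold, any separation and any allocation of its cleaning may be used at each step of the decomposition.*

*Proof.* By Lemmas III.1 and V.2, statement 1 implies statement 3, with arbitrary choices.

Assume statement 2. Let $q$ have the same edge lengths and signs as a generic $p$. Rule (R1) preserves equality of edge lengths. So does (R2), because the orientation-preserving isometries carrying $p$ to $q$ on $S\cup\{u\}$ and on $S\cup\{v\}$ agree on $S$ and hence coincide. Thus $q$ is congruent to $p$ with the same orientation. This proves statement 1.

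Finally, we prove that statement 3 implies statement 2 by induction on $n$. This is clear for a globally rigid graph. Otherwise the parts satisfy statement 2, so they are sign-rigid and transparent. Step 1 in the proof of Lemma V.2 then shows that $\operatorname{cl}(G)$ is complete. ∎

**Theorem V.2.** *Let $d\in\{2,3\}$ and let $G$ be sign-rigid. Its atoms are unique, and a set $\Sigma$ is sufficient if and only if it contains a simplex inside each atom. The minimum number of signs is therefore the number of atoms, which is at most $n-d$.*

*Proof.* Uniqueness and sufficiency follow from Lemma V.2, and necessity follows from Lemma V.1. No simplex lies in two atoms, and (5) gives the bound. ∎

### B. Discussion on minimal rigidity and testing

A graph is *$K_{d+2}$-weakly saturated* if (R2) alone completes it.

**Corollary V.1.** *For $d\in\{2,3\}$, a minimally rigid graph is sign-rigid if and only if it is $K_{d+2}$-weakly saturated. It then has exactly one minimal sufficient set, which consists of $n-d$ simplices.*

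*Proof.* The first claim follows from Lemma V.2 and Theorem V.1. All parts in a decomposition are minimally rigid. By Theorem II.1(c), every atom therefore has $d+1$ vertices. Now apply (5) and Theorem V.2. ∎

In this case our atoms are those of [17].

**Corollary V.2.** *One can decide sign rigidity, and find a smallest sufficient set when one exists, in deterministic polynomial time for $d=2$ and in randomized polynomial time for $d=3$.*

*Proof.* Reject a graph that is not rigid. If there is no separation, test global rigidity. Otherwise, clean any separation and choose any allocation. Reject if it has a cycle, and recurse on the parts if it does not. This is correct by Theorem V.1. Since $(|V_1|-d)+(|V_2|-d)=n-d$, there are fewer than $2n$ calls.

Apart from the global rigidity test, each call needs only a search over $d$-sets and generic rank computations. The ranks can be computed by evaluation at random integers, and global rigidity has a randomized polynomial test [7].

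For $d=2$ we have $|M|\le1$. A stress crosses at a pair exactly when that pair is linked in both $G_1$ and $G_2$. Generic ranks and global rigidity then have deterministic tests based on [3] and [6]. ∎

**Remark V.1.** In the plane, every allocation is acyclic. The globally rigid graphs on at least three vertices are the triangle and the 3-connected rigid graphs without bridges [6]. Definition V.1 is thus purely combinatorial for $d=2$. A closely related planar recursion appears in the study of solvability by radicals [25].

## VI. Formation shape control with sign rigidity theory

Let $\Sigma$ be a set of simplices that are cliques of $G$. For $\sigma\in\Sigma$, let $\bar S_\sigma$ be the normalized signed area or volume of [1]. For a target $p^*$ and a gain $\kappa>0$, the distance-sign controller of [1] is

$$
\dot p=-\nabla\phi(p),\qquad
\phi(p)=\frac18\|\ell_G(p)-\ell_G(p^*)\|^2+\frac{\kappa^2}{2}\sum_{\sigma\in\Sigma}\big(\bar S_\sigma(p)-\bar S_\sigma(p^*)\big)^2 . \tag{7}
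$$

**Theorem VI.1.** *Let $d\in\{2,3\}$, let $G$ be rigid, and let $\Sigma$ consist of cliques. If $G$ is decomposable and $\Sigma$ contains a simplex inside each atom, then for every generic target the zeros of $\phi$ are exactly the formations of the target shape. Otherwise, there is a generic target such that, for every $\kappa>0$, a nonempty open set of initial conditions of (7) converges exponentially to zero-error formations of a wrong shape.*

*Proof.* The edge lengths of a clique determine $|\bar S_\sigma|$. So the zeros of $\phi$ are the realizations equivalent to $p^*$ with the same signs on $\Sigma$. Theorems V.1 and V.2 give the first claim. In the other case, they give a generic $p^*$ and a zero $q$ of a different shape.

The vector $\ell_G(q)=\ell_G(p^*)$ has transcendence degree $r(G)$. The Sard argument of Lemma III.2, applied to $\ell_G$, shows that $(G,q)$ is infinitesimally rigid. The controller (7) is also the controller for the target $q$. By the local stability theorem of [1, Sec. VI], all trajectories that start near an infinitesimally rigid target converge exponentially to a formation of its shape. ∎

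This theorem concerns zero-error equilibria. It does not exclude other local minima of $\phi$.

## VII. Examples

**Example 1: signs on all triangles of the graph may not suffice.** In $\mathbb R^2$, take the triangles $123$, $234$, $156$ and $567$ and the edge $47$. This is the Moser spindle. It has minimum degree three, so it does not arise from the signed Henneberg construction. Rule (R2) adds $14$ and $17$ and then completes the graph, so it is sign-rigid. Its atoms, as in [17], are the four triangles and $\{1,4,7\}$. By Theorem V.2, the sign of $\{1,4,7\}$ is indispensable, although this set is not a clique.

**Example 2: a dependence cycle.** In $\mathbb R^3$, take two copies of $K_5$ that share $\{1,2,3\}$, and delete $12$ and $13$. With $E_1=\{12\}$ and $E_2=\{13\}$, each part is $K_5$ minus an edge and is sign-rigid. However, $12\to13\to12$, so the graph is not sign-rigid by Lemmas III.1 and IV.7. If only $12$ is deleted, a stress crosses at $12$. The graph then has two atoms, and two signs suffice.

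**Example 3: polyhedra.** The graph of a triangulated sphere is minimally rigid in $\mathbb R^3$ [26]. Each of its 3-separators is a triangle that splits it into two smaller triangulated spheres. By Theorem V.1, it is sign-rigid exactly when this splitting ends in tetrahedra, that is, when the sphere is stacked. For the octahedron and the icosahedron, an open set of targets therefore remains ambiguous even when all signs are prescribed. By Cauchy's theorem these targets are not convex, so a graph that is not sign-rigid can still have unambiguous targets.

## VIII. Conclusions

We have determined the graphs for which distances and orientation signs fix every generic formation in 2-D and 3-D, together with all sufficient sets of signs. The condition is a decomposition into globally rigid atoms with acyclic dependence at each separator, and exactly one sign per atom is needed. For $(d+1)$-connected graphs, sign rigidity reduces to global rigidity in every dimension $d\ge2$. The full characterization for $d\ge4$ remains open. Our treatment of separators uses $|S|\le3$ in Lemma IV.1, in the choice of twists, and in the length of dependence cycles.

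## IX. Appendix

The following flatness property is due to Gortler, Healy and Thurston [7]. We include a proof in the form used above.

**Lemma IX.1.** *Let $p$ be generic and let $\mathcal X=K(p)^d$. Then $\ell_G(\mathcal X)\subseteq R_G(p)\mathcal X$.*

*Proof.* We regard realizations as $n\times d$ matrices. Near $p$, the stress space and $K$ have constant dimensions and vary smoothly.

Let $\theta\in\mathbb R^E$ be orthogonal to $R_G(p)\mathcal X$, and let $\Theta$ be its Laplacian. Each column of $\Theta p$ lies in $K(p)^\perp$, which is the sum of the ranges of the stress matrices. Hence $\Theta p=-\sum_j\Omega_jv_j$ for some stress matrices $\Omega_j$ and some $n\times d$ matrices $v_j$.

Extend $\Omega_j$ to a smooth family of stress matrices along $p+tv_j$. Differentiating the equilibrium equation gives $\dot\Omega_jp=-\Omega_jv_j$. Thus $\Theta-\sum_j\dot\Omega_j$ is a stress matrix of $(G,p)$.

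Extend any $a\in K(p)$ smoothly within $K(p+tv_j)$. Then $\dot\Omega_ja=-\Omega_j\dot a$, so $a^\top\dot\Omega_ja=0$. It follows that $a^\top\Theta a=0$ for all $a\in K(p)$. Summing over the coordinate vectors of $q$ gives $\theta^\top\ell_G(q)=0$ for all $q\in\mathcal X$. ∎
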